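# Randomizing Subgroup-Level Causal Actions Can Save Exponentially Many Treatments When the Graph Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgroup-level causal action fixes a few treatments in a subgroup and lets the others respond. Recent work reads such an action off a tree model of the outcome, without the causal graph, by fixing enough treatments that the response cannot matter. We determine how far this idea can be improved when only $s$ binary treatments may be fixed. We construct $K$-leaf trees on which a *randomly drawn* action on $s$ treatments succeeds with probability $0.99$ under every acyclic graph and all mechanisms. On the same trees, a *fixed* action that covers a constant fraction of the population needs $\Omega(2^s\log K)$ treatments to guarantee even $0.01$, and knowing the observational distribution need not help. This holds for all $s$ between a constant and $\frac13\log_2K$, and it is optimal. On every $K$-leaf tree, and at constant coverage, a fixed action on $O(2^s\log K)$ treatments matches the worst-case success probability of any finite-sample learner with budget $s$, up to any fixed error. The worst case is over all positive mechanisms, which may use one irrelevant covariate. We also show that the gap stops growing at $\sqrt K$, up to factors polynomial in $s$ and $\log K$, and that it becomes an additive $(1+o(1))\log_2K$ when the subgroup of every leaf is admissible.

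## 1 Introduction

A decision maker with many actionable variables can usually change only a few of them. The others then respond through a causal graph that observational data do not determine. It is therefore natural to ask what can be guaranteed without the graph.

Anonymous (2027) gives one answer. Suppose that the success probability is nearly constant on the leaves of a decision tree over covariates and treatments. Restrict to the subgroup of a best leaf and fix the treatments on its path. Every individual then stays in that leaf whatever the other treatments do, and the action is nearly optimal. We call this the *cylinder argument*.

The argument requires the best leaf to be admissible. Its path may, however, contain more treatments than the budget allows, or its subgroup may be too small to be useful. Anonymous (2027) suggests handling budgets by restricting the search space. This leaves open whether, under such restrictions, another graph-free method can guarantee much more.

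Our key finding is that one can. The cylinder argument protects against untouched treatments that see the whole intervention before they respond. In an acyclic model they cannot, because no treatment responds to a later one. A fixed action gains nothing from this, since its treatments may all come first. A random action does gain, since no ordering puts all of its possible targets first. As a result, a nearly optimal action can be *found* even when no good action is *identified*.

Our contributions are as follows. **(1) The limit of fixed actions (Section 3.2).** For every outcome model, there is an observational distribution under which the cylinder argument is essentially tight for all actions. **(2) An exponential improvement (Sections 3.3 and 4).** We construct trees on which a data-free lottery over actions on $s$ treatments almost always succeeds, while fixed actions of constant coverage need exponentially many treatments. **(3) Matching impossibility results (Section 3.4).** No learner, with any sample size, achieves a substantially larger saving in the worst case.

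The table gives the budget that a fixed action needs, on the worst $K$-leaf tree, to match all learners with budget $s$ up to a constant error. Here $s$ and $K$ exceed a constant.

| Admissible subgroups | Range | Budget of the fixed action |
|---|---|---|
| include those of all leaves | $s\le K/2$ | $s+\log_2K\pm O(\log\log K)$ |
| have constant coverage | $s\le\frac13\log_2K$ | $\Theta(2^s\log K)$ |
| have constant coverage | all $s$ | $\min\{2^s,\sqrt K\}$, up to $\mathrm{poly}(s,\log K)$ factors |

## 2 Related work

**Choosing interventions from an outcome model.** The closest work is Anonymous (2027), whose setting we adopt. Yang et al. (2026) use a partition-based model for a single treatment. Mueller et al. (2017) optimize sparse interventions through a regression model, and give conditions under which these stay beneficial when other variables respond. All three analyze fixed actions. We know of no earlier comparison of the budgets of fixed and random partial interventions.

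**Decisions with an unknown graph.** The effect of a given intervention can be bounded without a graph (Manski, 1990) or over a Markov equivalence class (Maathuis et al., 2009; Bellot, 2024). In our examples such bounds allow every action within the budget to fail, but the failures cannot occur under the same graph. That randomization helps under partial identification is classical (Manski, 2009). Our subject is the number of treatments it saves. Causal bandits also choose among partial interventions (Lee & Bareinboim, 2018), including under a budget and an unknown graph (Shahverdikondori et al., 2026), but they learn by experimenting.

**Borrowed tools.** A cylinder is a certificate in the sense of query complexity, where address variables are a standard device (Buhrman & de Wolf, 2002). The bound $1/4$ in Example 4.1 is the reasoning behind the causal inequality of Oreshkov et al. (2012). The untouched treatments resemble an encoder that masks stuck memory cells (Kuznetsov & Tsybakov, 1974) but must act online, like the adversary of Chen et al. (2015). Lemma A.1 combines the usual random constructions of covering arrays (Kleitman & Spencer, 1973) and of codes that are list decodable from erasures (Guruswami, 2003). We also round fractional covers (Lovász, 1975; Raghavan & Thompson, 1987).

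## 3 Theory: The budgets of fixed and random actions

### 3.1 Setup and problem statement

**Setup.** Let $X\in\mathcal X$ be the covariates, $T\in\{0,1\}^m$ the treatments and $Y\in\{0,1\}$ the target. An *outcome model* consists of the law $P_X$ and the response $\mu(x,t)=P(Y=1\mid X=x,T=t)$. We allow one further observed covariate $U$, uniform on $[0,1]$ and independent of $X$. It may affect the treatments, but it enters neither $\mu$ nor the subgroups. Only the impossibility results of Section 3.4 use it.

A *causal model* adds an ordering of the treatments, common to all individuals, and their mechanisms. Each treatment is a function of $(X,U)$, the earlier treatments and its own independent noise. All propensities lie strictly between zero and one, and $Y$ is drawn from $\mu(X,T)$ with independent noise. As in Anonymous (2027), neither sparsity nor faithfulness is assumed.

An intervention is a partial assignment $\rho=(A,t_A)$, of size $|\rho|=|A|$. Two partial assignments *agree* if they coincide wherever both are defined. An action is a pair $(S,\rho)$, where $S$ belongs to a class $\mathcal S$ of subgroups of positive probability. Its success probability is
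$$V(S,\rho)=P(Y=1\mid X\in S,\ do(T_A=t_A)).$$
The class $\mathcal S$ has *coverage* $\pi$ if $P_X(S)\ge\pi$ for all $S\in\mathcal S$.

Trees have binary splits, each on one covariate or one treatment, and test no treatment twice on a path. Leaf $k$ is the set $\{(x,t):x\in S_k,\ t\text{ agrees with }\lambda_k\}$, where $\lambda_k$ is a partial assignment with domain $A_k$. It carries a value $\theta_k\in[0,1]$. The tree is *$\gamma$-approximate* if $|\mu-\theta_k|\le\gamma$ on every leaf $k$, and *exact* if $\gamma=0$. The class $\mathcal S$ *contains the leaves* if it contains every $S_k$ of positive probability.

**Problem statement.** A *learner with budget $s$* maps $n$ independent observations of $(X,U,T,Y)$, possibly at random, to an action $(\widehat S,\widehat\rho)$ with $|\widehat\rho|\le s$. It may know the outcome model. A *lottery* is a learner that uses no data.

**Definition 3.1.** The *cylinder value* of an action, and the best cylinder value with budget $b$, are
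$$F(S,\rho)=E\Big[\min_{t\text{ agrees with }\rho}\mu(X,t)\ \Big|\ X\in S\Big],\qquad F_b=\sup_{S\in\mathcal S,\ |\rho|\le b}F(S,\rho).$$
The *graph-free value* with budget $s$ is
$$L_s=\sup_{n}\ \sup_{\text{learners}}\ \inf_{\text{causal models}}E\,V(\widehat S,\widehat\rho).$$

Every causal model has $V\ge F$, so $L_s\ge F_s$. The action read off leaf $k$ has cylinder value at least $\theta_k-\gamma$, and no action has success probability above $\max_k\theta_k+\gamma$. Hence $L_s\le F_s+2\gamma$ when a best leaf is admissible, as in Theorem 3.3 of Anonymous (2027). We ask how large $b$ must be in general for $F_b$ to come close to $L_s$.

### 3.2 Fixed actions guarantee their cylinder value and no more

**Proposition 3.2.** *For every outcome model and $\xi>0$, there is an observational distribution $P$ such that every action satisfies $V(S,\rho)\le F(S,\rho)+\xi$ in some causal model with distribution $P$.*

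One distribution serves for all actions. Thus no identification argument, even with exact knowledge of $P$, improves on the cylinder value in the worst case. All remaining proofs are in Appendix A.

### 3.3 Lotteries can be exponentially cheaper

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ there are constants $s_0$ and $C$ with the following property. In each case below there is a $\{0,1\}$-valued outcome model with an exact tree, and a lottery with budget $s$ such that $E\,V(\mathcal X,\widehat\rho)\ge1-\varepsilon$ in every causal model.*

*(i) For any integers $s,w\ge s_0$: the tree has at most $4^s16^w$ leaves, and every action satisfies*
$$F(S,\rho)\le\frac{C\,|\rho|}{w\,2^s\,P_X(S)}.$$

*(ii) For any integers $s_0\le s\le K/2$: the tree has at most $K$ leaves, $\mathcal X$ is a single point, and $F_b=0$ for all $b\le s+\log_2K-2\log_2\log_2K-C$.*

To read part (i) in terms of regret, let $\mathcal S$ contain $\mathcal X$ and have coverage $\pi$. The lottery has expected regret at most $\varepsilon$ in every causal model. Now take the distribution of Proposition 3.2 with $\xi=\varepsilon$. Every fixed action on at most $\varepsilon\pi w2^s/C$ treatments has success probability at most $2\varepsilon$ in some model with that distribution. Its regret there is at least $1-3\varepsilon$, even against actions on only $s$ treatments.

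### 3.4 No learner saves more

**Theorem 3.4.** *Let $\mu$ have a $\gamma$-approximate tree with at most $K$ leaves, and let $s\ge1$ and $\delta\in(0,1)$. Then*
$$L_s\le F_b+2\gamma+\delta$$
*in each of the following cases.*

*(i) $\mathcal S$ contains the leaves, and $b\ge s+\log_2(K/\delta)$.*

*(ii) $\mathcal S$ has coverage $\pi$, and $b\ge6\cdot2^s\ln(3K)/(\pi\delta)$.*

*(iii) $\mathcal S$ has coverage $\pi$, and $b\ge100\,s\,d\sqrt K/(\pi\delta)$, where $d=s+\lceil\log_2(2K/\delta)\rceil$.*

The bounds depend on neither the number of treatments nor the sample size. For a given lottery, the proofs of (ii) and (iii) put its frequent targets first. The other treatments then steer each individual into the worst leaf that the lottery rarely disturbs. A learner can adapt its lottery to the data from this model, so we make the model depend continuously on the lottery and take a fixed point.

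**Corollary 3.5.** *Fix $\delta\in(0,1)$ and $\pi\in(0,1]$. Let $b^\star(s,K)$ be the least $b$ such that $F_b\ge L_s-\delta$ for all exact trees with at most $K$ leaves and all classes $\mathcal S$ of the stated kind. Let $s$ and $K$ be large enough. With constants depending only on $\delta$ and $\pi$:*

*(i) For classes that contain the leaves, and $s\le K/2$,*
$$s+\log_2K-2\log_2\log_2K-O(1)\le b^\star\le s+\log_2K+O(1).$$

*(ii) For classes with coverage $\pi$, and $s\le\frac13\log_2K$, we have $b^\star=\Theta(2^s\log K)$.*

*(iii) For classes with coverage $\pi$,*
$$\Omega\big(\min\{2^s,\sqrt K\}\big)\le b^\star\le O\big(\min\{2^s\log K,\ s(s+\log K)\sqrt K\}\big).$$

The loss in Theorem 3.4 can be attributed to ignorance of the graph. Let $V^{\max}=\sup_{S\in\mathcal S}E[\max_t\mu(X,t)\mid X\in S]$, which bounds the success probability of every action.

**Corollary 3.6.** *In each case of Theorem 3.4, add $\lceil s/\delta\rceil$ treatments on which $\mu$ does not depend. Then every learner with budget $s$ has, in some causal model, expected regret at least $V^{\max}-F_b-2\gamma-6\delta$ relative to actions on a single treatment.*

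For comparison, a fixed action with cylinder value $F_b$ has regret at most $V^{\max}-F_b$ in every model.

## 4 Method: The address lottery

The lottery spends most of its budget on an *address*, which selects the treatments that matter. The covariate selects the treatments they are compared with. The simplest version already gives an exponential gap, with propensities bounded away from zero.

**Example 4.1.** Let $N=2^h$, and let $X$ be uniform on $\{0,1\}^h\setminus\{0\}$. The treatments are an $h$-bit address $B$ and one bit $R_v$ for each $v\in\{0,1\}^h$. Let
$$Y=R_B\oplus R_{B\oplus X}.$$
This is a tree with fewer than $4N^2$ leaves.

Draw $a$ uniformly, set $B=a$, and set $R_a$ by a fair coin. This uses $h+1$ treatments. For each $x$, the map $a\mapsto a\oplus x$ pairs up the addresses, so $R_{a\oplus x}$ precedes $R_a$ with probability $1/2$. It then cannot depend on the coin. The success probability is therefore at least $1/4$ in every causal model.

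Now fix $\eta\in(0,1/4)$ and put the address first. Let every treatment be a fair coin, except that the later of $R_B$ and $R_{B\oplus X}$ copies the earlier one with error probability $\eta$. All propensities lie in $[\eta,1-\eta]$, and the observational distribution does not depend on the ordering of the $R_v$. Given a fixed action $(S,\rho)$, put the $R_v$ that it fixes ahead of the others. Unless $R_{B\oplus X}$ is among them, the later of the two compared bits is untouched. Since $B$ is independent of $X$,
$$V(S,\rho)\le\eta+\frac{|\rho|}{(N-1)P_X(S)}.$$
At constant coverage, a fixed action thus needs $\Omega(2^h)$ treatments to match the lottery. $\square$

To raise $1/4$ to $1-\varepsilon$ and gain the factor $\log K$, we replace bits by blocks and equality by membership in a code.

**The code.** Choose a power of two $r\ge4$ such that $\ell=2\log_2r$ satisfies $(4\ell+3)/r\le\varepsilon$. Let $w\ge\ell$ satisfy $2rw\le2^w$. Lemma A.1 gives a set $\mathcal C\subseteq\{0,1\}^{rw}$ with two properties. Any $2w$ coordinates can be prescribed freely, but any $4w$ coordinates leave fewer than $3r$ possible words.

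**The outcome.** Let $N=2^{s-\ell}\ge r$, let $\mathbb F$ be the field with $N$ elements, and let $\Gamma$ be an additive subgroup of size $r$. The covariate $X$ is uniform on $\mathbb F\setminus\{0\}$, coded as $1,\dots,N-1$. The treatments are an address $B\in\mathbb F$, written in $s-\ell$ bits, and a block $R_v\in\{0,1\}^w$ for each $v\in\mathbb F$. Let $Z(x,a)$ be the concatenation of the $r$ blocks indexed by the coset $a+x\Gamma$, in a fixed order. Set
$$Y=\mathbf 1\{Z(X,B)\notin\mathcal C\}.\tag{1}$$

**The lottery.** Draw $a\in\mathbb F$ uniformly and set $B=a$. Draw a uniform set $J$ of $\ell$ coordinates of $R_a$, and set them by independent fair coins. Apply this intervention, which has size $s$, to the whole population.

## 5 Conclusion

Under a budget, the cylinder argument is the best worst-case guarantee for a fixed action, but a random action can need exponentially fewer treatments. For $K$-leaf trees, constant coverage and $s$ between a constant and $\frac13\log_2K$, a budget of $s$ for a random action is worth up to $\Theta(2^s\log K)$ for a fixed one, and never more. For budgets near or above $\frac12\log_2K$, our bounds differ by factors polynomial in $s$ and $\log K$. We have not determined the dependence on $\pi$ and $\delta$. The impossibility results use dense graphs and small propensities, so sparsity or strong overlap may permit better guarantees.

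## A Proofs

### A.1 Fixed actions

*Proof of Proposition 3.2.* Let $P(t\mid x)\propto e^{-\beta\mu(x,t)}$ with $\beta=m\ln2/\xi$. This law is positive, so factorizing it along any ordering gives a causal model with the same observational distribution.

Given $\rho$, choose an ordering that starts with the treatments it fixes. After the intervention, the law $Q_x$ of $T$ given $X=x$ is proportional to $e^{-\beta\mu(x,t)}$ on the vectors that agree with $\rho$. With the sum and the minimum taken over these vectors, and $\mathrm{Ent}$ denoting Shannon entropy,
$$\beta E_{Q_x}\mu(x,T)-\mathrm{Ent}(Q_x)=-\ln\sum_te^{-\beta\mu(x,t)}\le\beta\min_t\mu(x,t).$$
Use $\mathrm{Ent}(Q_x)\le m\ln2$, divide by $\beta$, and average over $X\in S$. $\square$

### A.2 The examples

**Lemma A.1.** *Let $r\ge4$ and $2rw\le2^w$. There is a set $\mathcal C\subseteq\{0,1\}^{rw}$ such that:*

*(a) every assignment to at most $2w$ coordinates agrees with a word of $\mathcal C$;*

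*(b) every assignment to $4w$ coordinates agrees with fewer than $3r$ words of $\mathcal C$;*

*(c) membership in $\mathcal C$ is decided by a tree with at most $3r^2w^24^w\le16^w$ leaves.*

*Proof.* Draw $M=2rw4^w$ independent uniform words. There are $3^{rw}$ partial assignments. Property (a) fails with probability at most
$$3^{rw}(1-4^{-w})^M\le(3/e^2)^{rw}<1/2.$$
Since $M16^{-w}\le2^{-w}$, property (b) fails with probability at most
$$3^{rw}(M16^{-w})^{3r}\le(3/8)^{rw}<1/2.$$
So some draw satisfies both. For (c), read the coordinates in order, and stop once the bits read are not a prefix of a word. This tree has at most $rwM$ internal nodes, hence at most $2r^2w^24^w+1$ leaves. The last inequality follows from $4r^2w^2\le4^w$. $\square$

*Proof of Theorem 3.3(i).* Use the construction of Section 4. Its conditions on $s$ and $w$ hold once $s_0$ is large enough.

1) We first count the leaves. Split on $X$, then on $B$, and then apply the tree of Lemma A.1(c). This represents Equation 1 with at most $N^216^w\le4^s16^w$ leaves.

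2) Next, we bound the failure probability of the lottery. Fix a causal model, a value $X=x$, and the values of $U$ and of all noise variables. Condition on the coset $a+x\Gamma$. Let $E_0$ be the $4w$ coordinates of $Z(x,a)$ that come first in the causal ordering. This set is determined by the coset.

Given the coset, $a$ is uniform in it, so each coordinate of $Z(x,a)$ belongs to $J$ with probability $\ell/(rw)$. Hence $J$ meets $E_0$ with probability at most $4\ell/r$.

Now condition on $a$ and on a set $J$ disjoint from $E_0$. Every coordinate of $J$ comes after every coordinate of $E_0$, so the values on $E_0$ do not depend on the coins. By Lemma A.1(b), fewer than $3r$ words agree with these values. Failure requires the coins to match one of these words on $J$, which has probability at most $3r2^{-\ell}=3/r$. The total failure probability is at most $(4\ell+3)/r\le\varepsilon$.

3) Finally, we bound the cylinder value. Given $\rho$, fix an address $a$ that agrees with it. Each $v\ne a$ lies in $a+x\Gamma$ for exactly $r-1$ values of $x$, namely $x=(v-a)/g$ with $g\in\Gamma\setminus\{0\}$. Let $n_x$ be the number of coordinates of $Z(x,a)$ outside $R_a$ that $\rho$ fixes. Then
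$$E\,n_X\le|\rho|\,\frac{r-1}{N-1}\le\frac{|\rho|\,r}{N}.$$
If $n_x\le w$, then $\rho$ fixes at most $2w$ coordinates of $Z(x,a)$. By Lemma A.1(a), it then has a completion with $B=a$ and $Z(x,a)\in\mathcal C$, on which $\mu=0$. Markov's inequality and $N=2^s/r^2$ give
$$F(S,\rho)\le\frac{P(n_X>w)}{P_X(S)}\le\frac{r^3|\rho|}{w2^sP_X(S)}.\qquad\square$$

*Proof of Theorem 3.3(ii).* Keep $r$ and $\ell$, and let $w$ be the largest integer with $3r^2w^24^w\le K/2$. For large $s_0$, this $w$ satisfies $w\ge\ell$, $2rw\le2^w$ and $w+1\le\log_2K$. Its maximality gives $4^w>K/(24r^2\log_2^2K)$.

The treatments are $B\in\{0,1\}^{s-\ell}$ and $Z\in\{0,1\}^{rw}$. Let $Y=1$ exactly when $B$ is all ones and $Z\notin\mathcal C$. The tree has at most $s+K/2\le K$ leaves.

The lottery sets $B$ to all ones and sets a uniform set of $\ell$ coordinates of $Z$ by fair coins. As in step 2), it fails with probability at most $4\ell/r+3/r\le\varepsilon$.

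An intervention of size at most $s-\ell+2w$ either does not fix $B$ to all ones, or fixes at most $2w$ coordinates of $Z$. In both cases it has a completion with $\mu=0$. The lower bound on $4^w$ finishes the proof. $\square$

### A.3 From lotteries to learners

From $U$ we extract two independent variables: $u$, uniform on $[1,2]$, and $y$, uniform on $\{0,1\}^m$. A *two-stage model* is specified by sets $H(u)\subseteq\{1,\dots,m\}$ that form a chain under inclusion, together with the following mechanisms.

- For $j\in H(u)$, set $T_j=y_j$.
- For $j\notin H(u)$, set $T_j$ by a deterministic function of $(X,u,y,T_{H(u)})$.

Since the sets form a chain, one ordering has all of them as initial segments. A two-stage model is therefore a causal model, except that it lacks positivity.

Let $\Delta$ be the simplex of distributions on interventions of size at most $s$. Call a family $(M_D)_{D\in\Delta}$ of two-stage models *stable* if, for every $D$ and all but finitely many $u$, the set $H(u)$ and the mechanisms at $u$ are the same for all $D'$ close enough to $D$. The neighborhood may depend on $u$.

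**Lemma A.2.** *Let $(M_D)$ be stable. Suppose that, for every $D$, every random action $(S,\rho)$ with $\rho\sim D$ has $E\,V(S,\rho)\le v$ in $M_D$. Then $L_s\le v$.*

*Proof.* Fix $\xi\in(0,1)$, and flip the output of each treatment mechanism independently with probability $\xi/m$. This restores positivity. It changes every success probability by at most $\xi$, since no flip occurs with probability at least $1-\xi$.

Let $P_D$ be the resulting observational distribution. Suppose $D_i\to D$. For all but finitely many $u$, the conditional laws of $P_{D_i}$ and $P_D$ given $u$ eventually coincide. By dominated convergence, $D\mapsto P_D$ is continuous in total variation.

Fix a learner with sample size $n$, and let $\Phi(D)$ be the law of $\widehat\rho$ when the data come from $P_D$. Then
$$\|\Phi(D)-\Phi(D')\|_{TV}\le n\|P_D-P_{D'}\|_{TV}.$$
So $\Phi$ is a continuous map from a finite-dimensional simplex to itself. By Brouwer's theorem it has a fixed point $D$. In the perturbed model $M_D$, the learner's output has $\widehat\rho\sim D$, so its expected success probability is at most $v+\xi$. Let $\xi\to0$. $\square$

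### A.4 Proof of Theorem 3.4

In each case we construct a stable family with $v=F_b+2\gamma+\delta$ and apply Lemma A.2. Replacing $\mu$ by the leaf values changes every $V$ and every $F$ by at most $\gamma$. We may therefore take $\gamma=0$ when bounding the value of $M_D$.

Throughout, $(S,\rho)$ is a random action with $\rho=(A,t_A)\sim D$. Given the action, $X\sim P_X(\cdot\mid S)$, $u$ and $y$ are independent. Let $t^\circ$ be the vector $y$ overwritten by $\rho$. In a two-stage model, the intervention gives $T_{H(u)}=t^\circ_{H(u)}$. To *steer to leaf $k$* means to set $T_j=\lambda_{kj}$ for $j\in A_k\setminus H(u)$, and $T_j=y_j$ for the other second-stage treatments. Ties between leaves are broken by index.

*Proof of part (i).* Take $H(u)=\{1,\dots,m\}$ for every $D$, so that $T=t^\circ$. A leaf with $|A_k|>b$ is reached with probability at most $2^{-(b-s)}\le\delta/K$. A leaf with $P_X(S_k)=0$ is reached with probability zero. Every other leaf has $\theta_k=F(S_k,\lambda_k)\le F_b$. Hence every action has $V\le F_b+\delta$. $\square$

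*Proof of part (ii).* Put $\tau=\pi\delta/2$ and $\alpha=\tau/\ln(3K)$.

1) We first choose the treatments that come first. For a set $H$ and $j\notin H$, let
$$\omega_j(H)=E_D\big[2^{|A\cap H|}\mathbf 1\{j\in A\}\big].$$
Call $H$ *$u$-closed* if $\omega_j(H)\le u\alpha$ for all $j\notin H$. The full set is $u$-closed. Since $\omega_j$ is increasing in $H$, intersections of $u$-closed sets are $u$-closed. Let $H(u)$ be the smallest $u$-closed set. It shrinks as $u$ grows, so these sets form a chain.

Start from the empty set and repeatedly add any $j$ with $\omega_j(H)>u\alpha$. By monotonicity this process stays inside $H(u)$, so it ends at $H(u)$. Each addition increases $E_D2^{|A\cap H|}$ by $\omega_j(H)>\alpha$, and this expectation never exceeds $2^s$. Writing $H=H(u)$ from now on, we have
$$|H|\le\frac{2^s}{\alpha},\qquad\sum_{j\notin H}\omega_j(H)=E_D\big[2^{|A\cap H|}\,|A\setminus H|\big]\le2^s.\tag{2}$$

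2) Next, we define the leaves that the lottery rarely disturbs. Given $\rho$ and $u$, the density of $t^\circ_H$ with respect to the uniform law on $\{0,1\}^H$ is
$$g_\rho(z)=2^{|A\cap H|}\mathbf 1\{z\text{ agrees with }\rho\}.$$
For $j\notin H$, $c\in\{0,1\}$ and a leaf $k$, let
$$q_{j,c}(z)=E_D\big[g_\rho(z)\mathbf 1\{\rho\text{ sets }T_j=c\}\big],\qquad e_k(z)=\sum_{j\in A_k\setminus H}q_{j,1-\lambda_{kj}}(z).$$
Note that $q_{j,0}(z)+q_{j,1}(z)\le\omega_j(H)\le u\alpha$. Call leaf $k$ *quiet* at $(u,z)$ if $\lambda_k$ agrees with $z$ and $e_k(z)\le u\tau$.

3) One fixed intervention excludes all other leaves. Set $T_H=z$. Independently for each $j\notin H$, set $T_j=c$ with probability $q_{j,c}(z)/(u\alpha)$ for $c=0,1$, and otherwise leave it untouched.

A leaf that agrees with $z$ but is not quiet agrees with this intervention with probability at most
$$\exp\{-e_k(z)/(u\alpha)\}\le e^{-\tau/\alpha}=\frac1{3K}.$$
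By Equation 2 and Markov's inequality, more than $2\cdot2^s/\alpha$ treatments outside $H$ are fixed with probability at most $1/2$. Since $1/3+1/2<1$, there is an intervention $\sigma(u,z)$ of size at most $3\cdot2^s/\alpha\le b$ that agrees only with quiet leaves.

In particular, every $x$ belongs to $S_k$ for some quiet leaf $k$. Let $k(x,u,z)$ be such a leaf with the smallest value, and let $\varphi(x,u,z)$ be that value. Every $t$ that agrees with $\sigma(u,z)$ has $\mu(x,t)\ge\varphi(x,u,z)$. Hence, for all $S\in\mathcal S$, $u$ and $z$,
$$E[\varphi(X,u,z)\mid X\in S]\le F(S,\sigma(u,z))\le F_b.\tag{3}$$

4) We now define $M_D$ and bound its value. The second stage steers to $k(X,u,T_H)$. The individual lands in this leaf unless $\rho$ sets some $j\in A_k\setminus H$ to $1-\lambda_{kj}$. Call this event a conflict.

The density of $P_X(\cdot\mid S)$ with respect to $P_X$ is at most $1/\pi$. Let $X'\sim P_X$, and let $z$ be uniform on $\{0,1\}^{H(u)}$, both independent of $\rho$. Then
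$$P(\text{conflict})\le\frac1\pi E\big[g_\rho(z)\mathbf 1\{\rho\text{ conflicts with }k(X',u,z)\}\big]\le\frac1\pi E\big[e_{k(X',u,z)}(z)\big]\le\frac{2\tau}\pi=\delta.$$
Thus $E\,V(S,\rho)\le E\,\varphi(X,u,t^\circ_H)+\delta$. Conditioning on $(S,\rho,u,y)$ and applying Equation 3 bounds this by $F_b+\delta$.

5) Finally, the family is stable. The model at $u$ depends on $D$ only through comparisons of $u$ with the numbers $\omega_j(H)/\alpha$ and $e_k(z)/\tau$, over all $H$, $j$, $k$ and $z$. These are finitely many continuous functions of $D$. If $u$ equals none of their values at $D$, all comparisons are unchanged near $D$. $\square$

*Proof of part (iii).* Put $\tau=\pi\delta/(4\sqrt K)$ and $\alpha=\tau/(8d)$. Let $p_j$ be the probability under $D$ that $j\in A$, so that $\sum_jp_j\le s$. Take $H=H(u)=\{j:p_j>u\alpha\}$. These sets form a chain, and $|H|\le s/\alpha$.

Call a node of the tree *small* if its covariate region has probability at most $K^{-1/2}$, and *large* otherwise. Descendants of small nodes are small. In this proof, let $e_k=\sum_{j\in A_k\setminus H}p_j$, and call a leaf *quiet* if it is small and $e_k\le u\tau$.

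1) We first define $M_D$. Let $z=T_H$, and let $t'$ equal $z$ on $H$ and $y$ elsewhere. If $(X,t')$ lies in a quiet leaf, steer to the leaf of smallest value among the quiet leaves that have $X\in S_k$ and agree with $z$. Call this value $\varphi(X,u,z)$. Otherwise, set $T_j=y_j$ for all $j\notin H$. Stability follows as in part (ii), using the numbers $p_j/\alpha$ and $e_k/\tau$.

2) Next, we compute its value. Let
$$\psi(x,u,t^\circ)=\begin{cases}\varphi(x,u,t^\circ_H)&\text{if }(x,t^\circ)\text{ lies in a quiet leaf},\\ \mu(x,t^\circ)&\text{otherwise.}\end{cases}$$
Let $\mathcal E_1$ be the event that $A$ meets $A_k\setminus H$ for some quiet leaf with $X\in S_k$. For every $u$,
$$P(\mathcal E_1\mid u)\le\frac1\pi\sum_{k\text{ quiet}}P_X(S_k)\,e_k\le\frac{2\tau\sqrt K}{\pi}=\frac\delta2.$$
The vectors $t'$ and $t^\circ$ differ only on $A\setminus H$. So, outside $\mathcal E_1$, the point $(X,t')$ lies in a quiet leaf exactly when $(X,t^\circ)$ does. If it does, the steering succeeds. If it does not, $T=t^\circ$. Hence $\mu(X,T)=\psi(X,u,t^\circ)$ outside $\mathcal E_1$.

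3) We then choose treatments that exclude the leaves with $e_k>u\tau$. Include each $j\notin H$ in a set $I$ independently with probability $p_j/(u\alpha)$. For a leaf with $e_k>u\tau$, the mean of $|A_k\cap I|$ exceeds $8d$.

By Chernoff's bound, a sum of independent Bernoulli variables with mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$. So $|A_k\cap I|<d$ has probability at most $e^{-d}<1/(2K)$. Together with Markov's inequality, this gives a set $I=I(u)$ with $|I|\le2s/\alpha$ and $|A_k\cap I|\ge d$ whenever $e_k>u\tau$. Fix such a set.

Let $A'_k=A_k\cap I$ if $e_k>u\tau$, and $A'_k=A_k$ otherwise. Let $\mathcal E_2$ be the event that $t^\circ$ agrees with $\lambda_k$ on $A'_k$ for some leaf with $|A'_k|\ge d$. Given $(\rho,u)$, all but at most $s$ coordinates of $t^\circ$ are fair coins. Hence $P(\mathcal E_2)\le K2^{s-d}\le\delta/2$.

The event $\mathcal E_2$ is determined by $(\rho,u,y)$. Outside it, every leaf that agrees with $t^\circ$ has $e_k\le u\tau$ and $|A_k|<d$.

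4) We now build the fixed intervention. Fix $(\rho,u,y)$ outside $\mathcal E_2$. Consider the large nodes whose paths from the root agree with $t^\circ$, and let $I'$ be the set of treatments tested at these nodes.

These nodes are closed under taking ancestors. The paths to any two terminal ones diverge at a covariate split, so their covariate regions are disjoint. There are thus at most $\sqrt K$ terminal ones. The path to each extends to a leaf that agrees with $t^\circ$, and that leaf has fewer than $d$ treatment conditions. So $|I'|\le d\sqrt K$.

Let $\sigma$ be the restriction of $t^\circ$ to $H\cup I\cup I'$. Then
$$|\sigma|\le\frac{3s}\alpha+d\sqrt K\le\frac{97\,s\,d\sqrt K}{\pi\delta}\le b.$$

5) Finally, we show that $\mu(x,t)\ge\psi(x,u,t^\circ)$ for all $x$ and all $t$ that agree with $\sigma$. Starting from the root, the points $(x,t)$ and $(x,t^\circ)$ take the same branch at every large node. If the leaf of $(x,t^\circ)$ is large, both end there and equality holds.

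Otherwise that leaf is small, so it is quiet by step 3), and $\psi=\varphi(x,u,t^\circ_H)$. The two paths enter the same first small node, so the leaf $k$ of $(x,t)$ is small too. If $e_k>u\tau$, then $t^\circ$ would agree with $\lambda_k$ on $A_k\cap I$, because $t=t^\circ$ on $I$. This is excluded outside $\mathcal E_2$. So leaf $k$ is quiet, has $x\in S_k$, and agrees with $t^\circ_H$. Therefore $\theta_k\ge\varphi(x,u,t^\circ_H)$, as required.

It follows that, outside $\mathcal E_2$, the conditional mean of $\psi(X,u,t^\circ)$ given $(S,\rho,u,y)$ is at most $F(S,\sigma)\le F_b$. With step 2),
$$E\,V(S,\rho)\le F_b+P(\mathcal E_1)+P(\mathcal E_2)\le F_b+\delta.\qquad\square$$

### A.5 The corollaries

*Proof of Corollary 3.5.* The upper bounds are Theorem 3.4 with $\gamma=0$. For the lower bounds, apply Theorem 3.3 with $\varepsilon<(1-\delta)/2$ and $\mathcal S=\{\mathcal X\}$. Then $F_b\le\varepsilon$ implies $F_b<L_s-\delta$. Part (i) follows from Theorem 3.3(ii).

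For part (ii), use Theorem 3.3(i) with $w=\lfloor\frac1{12}\log_2K\rfloor$. Then $4^s16^w\le K$, and $w\ge s_0$ once $s\ge4s_0$.

For part (iii), use Theorem 3.3(i) with $w=s_0$ and the budget $s'=\min\{s,\lfloor\frac12\log_2K\rfloor-2s_0\}$. Then $4^{s'}16^w\le K$, $L_s\ge L_{s'}$ and $2^{s'}=\Omega(\min\{2^s,\sqrt K\})$. $\square$

*Proof of Corollary 3.6.* Let $W$ be the vector of added treatments, placed before $T$ and independent of $(X,U)$. Its law is a mixture: all zeros with weight $1-\delta$, all ones with weight $\delta(1-\delta)$, and uniform with weight $\delta^2$. This law is positive. For every $i$,
$$P(W_i=1)\le\delta,\qquad P(W\text{ is all ones}\mid W_i=1)\ge1-\delta.$$

Let $D$ be a distribution on interventions on at most $s$ coordinates of $(W,T)$. Some $W_i$ is fixed by $D$ with probability at most $\delta$. Factorize the law of $W$ along an ordering that starts with this $W_i$. If $W$ is all ones, set $T$ to a maximizer of $\mu(X,\cdot)$. Otherwise, use the two-stage model of Appendix A.4 for the restriction of $D$ to $T$. Flip the output of each mechanism of $T$ with probability $\delta/m$.

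The observational distribution does not depend on $i$. It is thus continuous in $D$, and the fixed-point argument of Lemma A.2 applies. At the fixed point, $W$ is all ones under the learner's action with probability at most $2\delta$. Allowing for the flips, the learner's expected success probability is at most $(F_b+2\gamma+\delta)+3\delta$.

In the same model $W_i$ comes first, so $do(W_i=1)$ makes $W$ all ones with probability at least $1-\delta$. The supremum of its success probability over $S\in\mathcal S$ is at least $V^{\max}-2\delta$. Subtracting proves the claim. $\square$
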